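# Integral control of distributed port-Hamiltonian systems: global regulation in the presence of shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add integral action to non-passive boundary outputs of nonlinear port-Hamiltonian systems on an interval, whose solutions can form shocks. The structure matrices are constant, the Hamiltonian density is strongly convex with bounded and Lipschitz Hessian, and the boundary conditions are passive and strictly dissipative at one end. Regulation to every reference, under constant boundary and distributed disturbances, requires a rank condition that does not involve the Hamiltonian. Under that condition, an explicit linear controller drives every admissible (entropy) solution, of any size, exponentially towards the desired steady state in $L^2$. This includes all bounded solutions of bounded variation that do not create energy. The gain is arbitrary if certain weighted averages of the state are measured. A plain integrator suffices below a gain threshold that is independent of the initial state. Global existence of admissible solutions is proved for a class of nonlinear transmission lines with bounded data. For other systems the estimate holds as long as the solution exists, and for viscous approximations up to a residual that vanishes with the viscosity.

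## I. INTRODUCTION

Port-Hamiltonian (pH) models separate the energy of a system from the structure through which power is exchanged. Passive outputs of such systems are easily regulated, but the variable of interest is often not passive. Integral action for non-passive outputs was obtained in [1], [2] by a change of coordinates. Ferguson, Donaire and Middleton [3] removed that step by feeding back the difference between the integrator state and a linear function of the plant state. Their assumptions were relaxed in [4], [5]. All of these results are finite-dimensional.

Transmission lines, rods and beams are distributed pH systems [6]. A typical non-passive output is the voltage or force at the end opposite to the actuator. For quadratic Hamiltonians, dissipation at one end gives exponential stability [7], and integral action can then be added [8]. For other Hamiltonians the equations are quasilinear, and smooth data can develop shocks [9].

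The nonlinear theory is therefore mostly local. Boundary damping [10], [11] and integral control [12], [13] have been analysed for small smooth data. Results that allow shocks require small total variation [14], [15], or scalar equations, possibly coupled through the boundary [16]. The global theory of [17] concerns passive outputs of systems that contract in a Hilbert norm, which quasilinear equations generally do not. We know of no large-data feedback regulation theorem for entropy solutions of nonlinear hyperbolic systems that are coupled through their fluxes.

This paper proves such a theorem for pH systems with constant structure matrices, a strongly convex Hamiltonian with bounded and Lipschitz Hessian, and passive boundary conditions with one strictly dissipative end. The absence of a coordinate transformation in [3] becomes essential here. A nonlinear change of variables alters the jump conditions, whereas linear functions of the state obey exact balance laws across shocks. The other ingredient is a strict Lyapunov functional that no energy-dissipating shock can increase. The stability estimate holds for any number of equations. Global existence without viscosity is proved only for a class of $2\times2$ systems.

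Several of the tools are known. The shifted energy is the relative entropy of [9] and the storage function of [18]. Its correction is the classical multiplier, used for linear pH systems in [19]. The quantity that controls the correction at a shock is the driving force of [20]. The existence proof uses invariant regions [21] and DiPerna's compactness theorem [22].

Section II introduces the model and its solutions, and Section III contains the main result. Section IV gives a control by interconnection (CbI) interpretation. Section V presents two examples and the existence theorem, and Section VI concludes.

## II. BASIC RESULTS ON DISTRIBUTED PORT-HAMILTONIAN SYSTEMS

### A. Distributed port-Hamiltonian systems

Consider, for $s\in(0,1)$,

$$
\begin{aligned}
\partial_t x&=P\,\partial_s e+Fe-d_2(s),& e&=\nabla\mathcal H(x),\\
We_\partial&=Bu-d_1,& y_d&=Ce_\partial ,
\end{aligned}\tag{1}
$$

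where $x(t,s)\in\mathbb R^n$, $u\in\mathbb R^m$, $y_d\in\mathbb R^p$ and $e_\partial=\operatorname{col}(e(t,0),e(t,1))$. All matrices are constant, $P=P^\top$ is invertible, $F+F^\top\le0$ and $W\in\mathbb R^{n\times2n}$. The disturbances $d_1\in\mathbb R^n$ and $d_2\in L^\infty(0,1)$ are constant in time and need not be matched.

We write $|\cdot|$ for Euclidean and induced norms and $\|\cdot\|$ for the $L^2(0,1)$ norm. The letter $c$ denotes a constant that may change between occurrences.

**Assumption 1.** $\mathcal H\in C^2(\mathbb R^n)$, $aI\le\nabla^2\mathcal H\le bI$ with $a>0$, and $\nabla^2\mathcal H$ has Lipschitz constant $\ell$.

The co-energy $\mathcal H^*(e)=x^\top e-\mathcal H(x)$ is then defined on $\mathbb R^n$, with $\nabla\mathcal H^*=x$ and $b^{-1}I\le\nabla^2\mathcal H^*\le a^{-1}I$. Let $\sigma$ be the smallest singular value of $P$, and put $\theta_0=a^2\sigma/(2b)$.

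An *entropy pair* $(\eta(x),f(e))$ satisfies $\nabla f=P\nabla\eta$, so that smooth solutions obey

$$\partial_t\eta=\partial_sf+\nabla\eta^\top(Fe-d_2).$$

We use the pairs

$$\eta=\psi^\top x,\qquad f=\psi^\top Pe,\qquad \psi\in\mathbb R^n,\tag{2}$$

$$\eta_\theta=\mathcal H+\tfrac\theta2x^\top P^{-1}x,\qquad f_\theta=\tfrac12e^\top Pe+\theta\mathcal H^*,\qquad|\theta|\le\theta_0.\tag{3}$$

The energy is $\eta_0$. All these entropies are convex, since $\nabla^2\eta_\theta\ge\frac a2I$.

### B. Admissible solutions

Boundary values of approximate solutions may oscillate. As in [23], we therefore allow $e_\partial(t)$ to be a measurable family $\pi_t$ of probability measures on $\mathbb R^{2n}$, and write $\langle\cdot\rangle$ for its average. For a solution with ordinary traces, $\pi_t$ is a Dirac mass and the brackets can be ignored.

**Definition 1.** Let $u\in L^2_{\rm loc}([0,T))$, $T\le\infty$. An *admissible solution* with initial state $x_0\in L^2$ consists of $x\in L^\infty_{\rm loc}([0,T);L^2)$ and $\pi_t$ such that:

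- $\pi_t$ is supported in $\{\xi:W\xi=Bu(t)-d_1\}$, and $\langle|e_\partial|^2\rangle\in L^1_{\rm loc}([0,T))$;
- for the pairs (2), (3) and all Lipschitz $\chi\ge0$ with compact support in $[0,T)\times[0,1]$,

$$
\begin{aligned}
&\iint\big(\eta\,\partial_t\chi-f\,\partial_s\chi+\chi\nabla\eta^\top(Fe-d_2)\big)\,ds\,dt\\
&\qquad+\int\chi(0,s)\,\eta(x_0)\,ds+\int\big\langle[\chi f]_0^1\big\rangle\,dt\ \ge0 .
\end{aligned}\tag{4}
$$

Its output is $y_d=C\langle e_\partial\rangle$.

For the pairs (2), inequality (4) is an equality, namely the weak form of (1). For solutions of bounded variation, the remaining inequalities follow from the one for the energy.

**Lemma 1.** Let Assumption 1 hold, and let $x$ be bounded and of bounded variation on $(0,T')\times(0,1)$ for all $T'<T$. Suppose that $x$ solves (1) in distributions, that its traces satisfy the initial and boundary conditions, and that

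$$\partial_t\eta_0\le\partial_sf_0+e^\top(Fe-d_2)$$

in distributions. Then $x$ is admissible.

*Proof.* By Vol'pert's chain rule [24, Thm. 3.96], the classical chain rule holds away from the jump set. Hence the measure $\partial_t\eta_\theta-\partial_sf_\theta-\nabla\eta_\theta^\top(Fe-d_2)$ is concentrated on that set. Its density is $n_t\Delta\eta_\theta-n_s\Delta f_\theta$, where $(n_t,n_s)$ is the normal and $\Delta$ denotes the jump.

Let $x_m,e_m$ be the means of the one-sided values, and put $D=\Delta\mathcal H-e_m^\top\Delta x$. Then $\Delta\mathcal H^*=x_m^\top\Delta e-D$. The jump condition $n_t\Delta x=n_sP\Delta e$ gives

$$n_t\Delta\mathcal H-n_se_m^\top P\Delta e=n_tD,\qquad n_tx_m^\top P^{-1}\Delta x-n_s\Delta\mathcal H^*=n_sD.$$

The density is therefore $(n_t+\theta n_s)D$.

Since $|P\Delta e|\ge a\sigma|\Delta x|$, the jump condition also gives $|n_t|\ge a\sigma|n_s|\ge2|\theta n_s|$. So the density has the sign of $n_tD$, which is nonpositive by hypothesis. The Gauss–Green formula yields (4). ∎

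### C. Integral action without coordinate transformation

The controller of [3] integrates a multiple of the non-passive output in a state $\zeta$. It feeds back a function of $E^\top x_1-\zeta$, where $x_1$ is the actuated state and $E$ is constant. The non-passive output cancels from the derivative of this difference. Below we obtain the same cancellation from a weighted spatial average of $x$.

## III. INTEGRAL ACTION OF NON-PASSIVE OUTPUTS IN THE PRESENCE OF SHOCKS

### A. Problem formulation

Given $y^*\in\mathbb R^p$, we seek a controller that drives all admissible solutions to a steady state with $y_d=y^*$. The control law may not use $\mathcal H$, $d_1$ or $d_2$.

The power entering through the boundary is $\frac12e_\partial^\top\Sigma e_\partial$, where $\Sigma=\operatorname{diag}(-P,P)$.

**Assumption 2.** $W$ has rank $n$, and there is $\varrho>0$ such that $\frac12\xi^\top\Sigma\xi\le-\varrho|\xi_0|^2$ for all $\xi=\operatorname{col}(\xi_0,\xi_1)\in\ker W$.

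**Remark 1.** This is the dissipation condition of the linear theory [7]. The interior and the end $s=1$ may both be lossless.

### B. Integral control

Partition $W=[W_0\ \ W_1]$ and $C=[C_0\ \ C_1]$, and let $\Phi(s)=\exp(-sP^{-1}F)$.

The matrix $W_0+W_1\Phi(1)$ is invertible. Indeed, if $e=\Phi(s)\xi_0$ satisfies $We_\partial=0$, then $\frac12e_\partial^\top\Sigma e_\partial=-\int e^\top Fe\,ds\ge0$, and Assumption 2 forces $\xi_0=0$. Thus each constant input $\bar u$ determines a unique Lipschitz steady state through

$$P\bar e'+F\bar e=d_2,\qquad W\bar e_\partial=B\bar u-d_1,\qquad\bar x=\nabla\mathcal H^*(\bar e).\tag{5}$$

Define

$$
\begin{aligned}
\Lambda&=(C_0+C_1\Phi(1))(W_0+W_1\Phi(1))^{-1},\qquad\Gamma=\Lambda B,\\
E^\top(s)&=(C_1-\Lambda W_1)\Phi(1-s)P^{-1}.
\end{aligned}
$$

These matrices do not depend on $\mathcal H$.

**Lemma 2.** Under Assumptions 1 and 2, every admissible solution satisfies

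$$\frac d{dt}\int_0^1E^\top x\,ds=y_d-\Gamma u-y_0,\qquad y_0=\int_0^1E^\top d_2\,ds-\Lambda d_1.\tag{6}$$

*Proof.* The definitions give $(E^\top)'P=E^\top F$ and $[E^\top Pe]_0^1=(C-\Lambda W)e_\partial$. Testing the weak form of (1) with the columns of $E$ gives (6). ∎

The proposed controller is

$$u=kK\Big(\int_0^1\hat E^\top x\,ds-\zeta\Big),\qquad\dot\zeta=y_d-y^*,\tag{7}$$

with $k>0$, $K\in\mathbb R^{m\times p}$ and $\hat E\in L^2(0,1;\mathbb R^{n\times p})$. The choice $\hat E=E$ reproduces the cancellation in [3]. The choice $\hat E=0$ is a plain integrator, which measures only $y_d$.

If $\Gamma K$ is invertible, (6) shows that the closed loop has a unique equilibrium $(\bar x,\bar\zeta)$, with $\bar u=K(\Gamma K)^{-1}(y^*-y_0)$. Note that $\bar x$ does not depend on $k$ or $\hat E$. A tilde denotes deviation from the steady state.

### C. A strict Lyapunov functional

The shifted energy and co-energy are

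$$\tilde{\mathcal H}=\mathcal H(x)-\mathcal H(\bar x)-\bar e^\top\tilde x,\qquad\tilde{\mathcal H}^*=\mathcal H^*(e)-\mathcal H^*(\bar e)-\bar x^\top\tilde e.$$

Since $\tilde{\mathcal H}^*=\mathcal H(\bar x)-\mathcal H(x)+e^\top\tilde x$, both lie between $\frac a2|\tilde x|^2$ and $\frac b2|\tilde x|^2$. Also $\frac1{2b}|\tilde e|^2\le\tilde{\mathcal H}^*\le\frac1{2a}|\tilde e|^2$. Consider

$$V=\int_0^1\Big(\tilde{\mathcal H}+\tfrac12\phi\,\tilde x^\top P^{-1}\tilde x\Big)ds,\qquad\phi(s)=-\delta\exp(-\lambda s).\tag{8}$$

Differential inequalities in time are understood as in (4), that is, against nonnegative test functions and including the initial value.

**Proposition 1.** Let Assumptions 1 and 2 hold, and fix a steady state (5). There are $\delta,\lambda,c_1,c_2>0$ such that $\frac a4\|\tilde x\|^2\le V\le b\|\tilde x\|^2$ and every admissible solution, for any input, satisfies

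$$\dot V\le-c_1\big(\|\tilde x\|^2+\langle|\tilde e_\partial|^2\rangle\big)+c_2|\tilde u|^2.\tag{9}$$

The constants depend only on $P,F,W,B,a,b$ and an upper bound for $\ell\|\bar e'\|_\infty$.

*Proof.* Choose

$$\delta=\min\{\theta_0,a\varrho\},\qquad\lambda\ge1+\frac{\ell\|\bar e'\|_\infty}{a^2}+\frac{2b|P^{-1}F|}{a}.$$

The bounds on $V$ follow from $|\phi|\le\theta_0$.

Apply (4) to $\eta_{\pm\theta_0}$ with the nonnegative test functions $\frac12\chi(t)(1\pm\phi(s)/\theta_0)$, and add the results:

$$
\begin{aligned}
\frac d{dt}\int\Big(\mathcal H+\tfrac12\phi\,x^\top P^{-1}x\Big)ds\le{}&\Big\langle\big[\tfrac12e^\top Pe+\phi\mathcal H^*\big]_0^1\Big\rangle\\
&+\int\Big((e+\phi P^{-1}x)^\top(Fe-d_2)-\phi'\mathcal H^*\Big)ds.
\end{aligned}
$$

With $\psi=\bar e+\phi P^{-1}\bar x$, the weak form of (1) gives

$$\frac d{dt}\int\psi^\top x\,ds=\big\langle[\psi^\top Pe]_0^1\big\rangle+\int\big(\psi^\top(Fe-d_2)-\psi'^\top Pe\big)ds.$$

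The difference of the left sides is $\dot V$. On the right, use $Fe-d_2=F\tilde e-P\bar e'$ and $\mathcal H^*-\bar x^\top e=\tilde{\mathcal H}^*-\mathcal H(\bar x)$. The terms involving only the steady state are $-[\omega]_0^1+\int\omega'\,ds=0$, where $\omega=\frac12\bar e^\top P\bar e+\phi\mathcal H(\bar x)$. What remains is

$$
\begin{aligned}
\dot V\le{}&\Big\langle\big[\tfrac12\tilde e^\top P\tilde e+\phi\tilde{\mathcal H}^*\big]_0^1\Big\rangle+\int\big(\tilde e^\top F\tilde e-\phi'\tilde{\mathcal H}^*\big)ds\\
&+\int\phi\,\big(\bar x'^\top\tilde e-\bar e'^\top\tilde x+\tilde x^\top P^{-1}F\tilde e\big)ds.
\end{aligned}\tag{10}
$$

Consider the integrals first. Because $\bar e'=\nabla^2\mathcal H(\bar x)\bar x'$,

$$|\bar x'^\top\tilde e-\bar e'^\top\tilde x|=\big|\bar x'^\top\big(\tilde e-\nabla^2\mathcal H(\bar x)\tilde x\big)\big|\le\frac{\ell\|\bar e'\|_\infty}{2a}|\tilde x|^2.$$

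Moreover $\phi'=\lambda|\phi|$, $|\tilde e|\le b|\tilde x|$ and $\tilde e^\top F\tilde e\le0$. By the choice of $\lambda$, the integrals in (10) sum to at most $-\frac a2\delta\exp(-\lambda)\|\tilde x\|^2$.

The boundary term is at most $\langle Q(\tilde e_\partial)\rangle$, where

$$Q(\xi)=\tfrac12\xi^\top\Sigma\xi+\frac\delta{2a}|\xi_0|^2-\frac{\delta\exp(-\lambda)}{2b}|\xi_1|^2.$$

This quadratic form is negative definite on $\ker W$, since $\delta\le a\varrho$. On the support of $\pi_t$ we have $\tilde e_\partial-W^+B\tilde u\in\ker W$, where $W^+$ is a right inverse of $W$. Young's inequality gives $Q(\tilde e_\partial)\le-c_1|\tilde e_\partial|^2+c_2|\tilde u|^2$. Decreasing $c_1$ if necessary proves (9). ∎

**Remark 2.** With $u=\bar u$, Proposition 1 shows that boundary damping alone is globally exponentially stabilising. This extends the conclusion of [7] to Hamiltonians satisfying Assumption 1 and to shocks of any strength.

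### D. Matched and unmatched disturbances

The following is the main result.

**Proposition 2.** Let Assumptions 1 and 2 hold.

(i) If $\operatorname{rank}\Gamma<p$, there are references for which no input produces an admissible solution on $[0,\infty)$ with $\|x\|$ bounded and $\frac1t\int_0^t(y_d-y^*)\,d\tau\to0$.

(ii) If $\operatorname{rank}\Gamma=p$, choose $K$ such that $-\Gamma K$ is Hurwitz, for example $K=\Gamma^\top$. There is $\kappa>0$, depending only on $\Gamma,K,c_1,c_2$, with the following property. Whenever

$$k\,\|\hat E-E\|\le\kappa,\tag{11}$$

there are $\alpha,c>0$ such that every admissible solution of (1), (7) satisfies, for almost all $t<T$,

$$
\begin{aligned}
&\exp(2\alpha t)\big(\|\tilde x(t)\|^2+|\tilde\zeta(t)|^2\big)+\int_0^t\exp(2\alpha\tau)|y_d-y^*|^2d\tau\\
&\qquad\le c\big(\|\tilde x(0)\|^2+|\tilde\zeta(0)|^2\big).
\end{aligned}\tag{12}
$$

None of $\kappa,\alpha,c$ depends on the initial state. In particular, (12) holds for every $k>0$ if $\hat E=E$, and for the plain integrator if $k\|E\|\le\kappa$.

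*Proof.* (i) Take $w\ne0$ with $w^\top\Gamma=0$. If $\|x\|$ is bounded, (6) shows that the time average of $w^\top y_d$ tends to $w^\top y_0$, whatever the input. Choose $y^*$ with $w^\top y^*\ne w^\top y_0$.

(ii) Put $z=\int E^\top\tilde x\,ds-\tilde\zeta$ and $\mu=\int(\hat E-E)^\top\tilde x\,ds$. By (6), (7) and (11),

$$\dot z=-\Gamma\tilde u,\qquad\tilde u=kK(z+\mu),\qquad k|\mu|\le\kappa\|\tilde x\|.$$

Let $S>0$ solve $S\Gamma K+(\Gamma K)^\top S=2I$. Then

$$\frac d{dt}\big(kz^\top Sz\big)\le-k^2|z|^2+k^2|S\Gamma K|^2|\mu|^2.$$

Set

$$\gamma=2c_2|K|^2+1,\qquad\kappa^2=\frac{c_1}{2\gamma(1+|S\Gamma K|^2)},\qquad U=V+\gamma kz^\top Sz.$$

Using (9) and $|\tilde u|^2\le2k^2|K|^2(|z|^2+|\mu|^2)$, we obtain

$$\dot U\le-\tfrac{c_1}2\|\tilde x\|^2-k^2|z|^2-c_1\langle|\tilde e_\partial|^2\rangle\le-2\alpha U-c_1\langle|\tilde e_\partial|^2\rangle\tag{13}$$

for some $\alpha>0$. Test (13) with approximations of $\exp(2\alpha\tau)\mathbf 1_{[0,t]}(\tau)$. This gives (12), because $U$ is equivalent to $\|\tilde x\|^2+|\tilde\zeta|^2$ and $|y_d-y^*|^2\le|C|^2\langle|\tilde e_\partial|^2\rangle$. ∎

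**Remark 3.** The rank condition is the classical one for linear plants [25], and for such plants $z$ is the forwarding variable of [8]. Here the same variable serves every $\mathcal H$ and remains exact across shocks.

**Remark 4.** The constants depend on the reference and the disturbances only through $\ell\|\bar e'\|_\infty$. This dependence disappears if $F=0$ and $d_2=0$, since then $\bar e'=0$.

### E. Viscous approximation

We next construct approximate solutions that exist for all time, for every $n$.

Let $\mathcal N_1$ be spanned by the eigenvectors of $\nabla^2\mathcal H(x(t,1))P$ with positive eigenvalues. Let $\mathcal N_0$ be spanned by those of $\nabla^2\mathcal H(x(t,0))P$ with negative eigenvalues. These are the incoming characteristic directions.

For $A=\nabla^2\mathcal H$, the matrix $AP$ is similar to the symmetric matrix $A^{1/2}PA^{1/2}$. The latter has the inertia of $P$, and its eigenvalues have modulus at least $a\sigma$. Hence $\mathcal N_0\times\mathcal N_1$ has dimension $n$, and on it

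$$\xi_1^\top P\xi_1\ge\frac{a\sigma}b|\xi_1|^2,\qquad\xi_0^\top P\xi_0\le-\frac{a\sigma}b|\xi_0|^2.\tag{14}$$

The closed cone (14) meets $\ker W$ only at the origin, so $|\xi|\le c|W\xi|$ on it. There is thus a unique $\beta=\operatorname{col}(\beta_0,\beta_1)$ with

$$W\beta=Bu-d_1,\qquad\beta-e_\partial\in\mathcal N_0\times\mathcal N_1.$$

As a function of $u$ and the boundary states, $\beta$ has linear growth. It is locally Lipschitz because of the spectral gap at zero. For $0<\nu\le1$, consider

$$
\begin{aligned}
&\partial_tx=\partial_s(Pe+\nu\,\partial_sx)+Fe-d_2,\\
&(Pe+\nu\,\partial_sx)|_{s=j}=P\beta_j\quad(j=0,1),\qquad y_d=C\beta.
\end{aligned}\tag{15}
$$

**Proposition 3.** Let Assumptions 1 and 2 hold, and let $\Gamma K$ be invertible. For continuous $x_0$, the loop (7), (15) has a unique global continuous solution. On each finite interval $[0,T]$, the quantities $\|x\|$, $|\zeta|$, $|u|$ and $\nu\int_0^T\|\partial_sx\|^2dt$ are bounded in terms of $\|x_0\|$ and $|\zeta(0)|$, independently of $\nu$.

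Under the hypotheses of Proposition 2(ii), including (11), and for all sufficiently small $\nu$,

$$\|\tilde x(t)\|^2+|\tilde\zeta(t)|^2\le c\exp(-\alpha t)\big(\|\tilde x(0)\|^2+|\tilde\zeta(0)|^2\big)+c\nu,\tag{16}$$

with $c$ independent of $\nu$ and of the initial state.

*Proof.* Write (15) by Duhamel's formula with the Neumann heat kernel. For fixed $\nu$, the kernel and the $L^1$ norm of its spatial derivative are $O(1+t^{-1/2})$. This gives a weakly singular Volterra equation in $C([0,1])\times\mathbb R^p$, with a locally Lipschitz nonlinearity of linear growth. The contraction principle and Gronwall's inequality give a unique global solution.

This solution solves a linear heat equation with bounded data. Hence $x\in L^2(0,T;H^1)$ and $\partial_tx\in L^2(0,T;(H^1)')$. For any function $\eta(t,s,x)$ that is locally Lipschitz together with its $x$-gradient, the chain rule gives

$$
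\begin{aligned}
\frac d{dt}\int\eta\,ds={}&\int\big(\partial_t\eta+\nabla\eta^\top(P\partial_se+Fe-d_2)\big)ds\\
&-\nu\int\partial_sx^\top\partial_s(\nabla\eta)\,ds+\big[\nabla\eta^\top P(\beta-e)\big]_0^1,
\end{aligned}\tag{17}
$$

where $\partial_t\eta$ is the explicit time derivative.

At $s=1$, Taylor's formula and (14) give, with $\xi_1=\beta_1-e$,

$$f_\theta(\beta_1)-f_\theta(e)-\nabla\eta_\theta^\top P\xi_1\ge\tfrac12\xi_1^\top P\xi_1-\frac{\theta_0}{2a}|\xi_1|^2\ge0.$$

At $s=0$ the corresponding remainder is nonpositive. Applying (17) to $\chi\eta$, for the pairs (2) and (3), therefore shows that

$$\text{left side of (4), with }\pi_t\text{ the Dirac mass at }\beta(t),\ \ \ge\ \nu\iint\partial_sx^\top\partial_s(\chi\nabla\eta)\,ds\,dt.\tag{18}$$

The proof of Proposition 1 now gives (9), with $\beta$ in place of $e_\partial$ and with the additional term

$$-\nu\int\partial_sx^\top\partial_s\big(\tilde e+\phi P^{-1}\tilde x\big)ds\le-\frac{a\nu}4\|\partial_sx\|^2+c\nu\big(1+\|\tilde x\|^2\big).\tag{19}$$

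Also $\frac d{dt}|\tilde\zeta|^2\le c_1|\beta-\bar e_\partial|^2+c|\tilde\zeta|^2$. Gronwall's inequality for $V+|\tilde\zeta|^2$ gives the bounds on $[0,T]$.

Finally, $\dot z$ acquires the term $-\nu\int E'^\top\partial_sx\,ds$. Its contribution to $\dot U$ is at most $\frac{a\nu}4\|\partial_sx\|^2+c\nu|z|^2$. With (13) and (19), this gives $\dot U\le-2\alpha U+c\nu(1+U)$, which implies (16). ∎

## IV. INTERPRETATION OF THE INTEGRAL ACTION AS CbI

Consider a transmission line with charge density $q$, voltage $v=g(q)$, current $i$ and unit inductance per length. It has the form (1) with

$$
\begin{gathered}
x=\begin{bmatrix}q\\ i\end{bmatrix},\qquad e=\begin{bmatrix}v\\ i\end{bmatrix},\qquad P=-\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad y_d=v(1),\\
v(0)+R_0i(0)=u-d_a,\qquad i(1)-G_1v(1)=d_b,
\end{gathered}\tag{20}
$$

where $R_0>0$ and $G_1\ge0$. Let $g$ be smooth, with $g(0)=0$, $g''$ bounded and $a\le g'\le b$, where $0<a\le1\le b$. Then Assumptions 1 and 2 hold, with $\varrho=R_0/(1+R_0^2)$. Moreover $\Gamma\ne0$, because an undisturbed steady state with $v(1)=0$ has $i(1)=0$ and so vanishes identically.

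In this section let $F=0$ and $G_1=0$, so that $\Gamma=1$ and $E=-\operatorname{col}(R_0,1)$. The direct analogue of the circuit controller in [3] uses only the total flux:

$$u=-k\Big(\int_0^1i\,ds+\zeta\Big),\qquad\dot\zeta=y_d-y^*.\tag{21}$$

It does not require $R_0$. It violates (11) for large $k$, but passivity replaces that condition.

**Proposition 4.** Let $F=0$ and $G_1=0$. For all $k>0$ and $R_0>0$, there are $\alpha,c>0$ such that every admissible solution of (20), (21) satisfies (12).

*Proof.* Put $\hat v=\langle\tilde v(0)\rangle$ and $\hat q=\int\tilde q\,ds$. The flux and charge balances give

$$\dot{\tilde u}=-k\hat v,\qquad R_0\dot{\hat q}=\tilde u-\hat v.$$

Let $V_0=\int\tilde{\mathcal H}\,ds+\tilde u^2/(2kR_0)$. Inequality (10) also holds with $\phi=0$, and gives $\dot V_0\le-\langle\tilde v(0)^2\rangle/R_0\le-\hat v^2/R_0$.

For $U=V-R_0(c_2+1)\tilde u\hat q+\gamma V_0$, inequality (9) gives

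$$\dot U\le-c_1\big(\|\tilde x\|^2+\langle|\tilde e_\partial|^2\rangle\big)-\tilde u^2+(c_2+1)\hat v(\tilde u+kR_0\hat q)-\frac\gamma{R_0}\hat v^2.$$

Since $|\hat q|\le\|\tilde x\|$, a large $\gamma$ absorbs the cross terms and makes $U$ equivalent to $\|\tilde x\|^2+|\tilde\zeta|^2$. Conclude as after (13). ∎

If also $d_a=0$ and $d_2=0$, then (21) reduces to $\dot u=-k(v(0)-y^*)$. This is a source of voltage $y^*$, connected to the line through $R_0$ in parallel with an inductance $R_0/k$. The passive circuit of [3] therefore regulates the far end of a nonlinear line, under an unknown load current, without measuring that end.

## V. EXAMPLES

### A. Nonlinear transmission line

We return to (20) with any $F+F^\top\le0$ and $G_1\ge0$.

**Assumption 3.** $qg''(q)>0$ for $q\ne0$.

An example is $g(q)=2q-\arctan q$. The same equations describe an elastic rod with a hardening stress–strain law.

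We use the following theorem of DiPerna [22]; see also [9, Ch. XVII]. Let $g$ be smooth, with $g'>0$, and satisfy Assumption 3. Let $x^\nu$ be bounded in $L^\infty$ on an open subset of the plane. If $\partial_t\eta-\partial_sf$, evaluated along $x^\nu$, is precompact in $H^{-1}_{\rm loc}$ for each $C^2$ entropy pair, then a subsequence converges almost everywhere.

**Proposition 5.** Consider (20) under Assumption 3, with any controller (7) for which $K\ne0$. For all $x_0\in L^\infty$ and $\zeta(0)\in\mathbb R$ there is an admissible solution on $[0,\infty)$. It is bounded on finite time intervals, and satisfies the inequality for every convex $C^2$ entropy in the open strip. Under the hypotheses of Proposition 2(ii), including (11), or of Proposition 4, it satisfies (12).

*Proof.* Approximate $x_0$ in $L^2$ by continuous functions with the same supremum bound, and solve (7), (15). Fix $T<\infty$. By Proposition 3, $u$ is bounded on $[0,T]$ independently of $\nu$.

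*Step 1: a uniform bound.* Put

$$Z=\sqrt{g'(q)},\qquad r=\int_0^qZ\,dq,\qquad j=i-d_b,\qquad\rho_\pm=r\pm j.$$

Then $\nabla\rho_\pm=\operatorname{col}(Z,\pm1)$ and $N:=\max|\rho_\pm|=|r|+|j|$. The voltage $v$ has the sign of $r$, with $\sqrt a\,|r|\le|v|\le\sqrt b\,|r|$.

Choose $c_3\ge0$ such that $|\nabla\rho_\pm^\top(Fe-d_2)|\le c_3(1+N)$. Let $\dot M=c_3(1+M)$, where $M(0)$ is independent of $\nu$, exceeds the initial values of $N$, and satisfies

$$\min\{\sqrt a,R_0\}\,M(0)\ge\sup_{[0,T]}|u-d_a-R_0d_b|.\tag{22}$$

Set $h_\pm=\operatorname{sgn}(\rho_\pm)\max\{|\rho_\pm|-M,0\}$ and $h=(h_+,h_-)$, so that $N\le M+|h|$. Apply (17) to the function $\frac12|h|^2$, and consider its terms in turn.

The transport term is $\sum_\pm\mp Zh_\pm\partial_sh_\pm$. By the choice of $\dot M$, the source term and the explicit time derivative together are at most $c|h|^2$. The viscous integrand is

$$-\nu|\partial_sh|^2-\nu(h_++h_-)Z'(q)(\partial_sq)^2\le-\nu|\partial_sh|^2.$$

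Here we used that $Z'(q)$ has the sign of $q$, and that $h_++h_-$ has this sign or vanishes.

At the boundary, $\beta_0-e=\vartheta_0\operatorname{col}(Z,1)$ and $\beta_1-e=\vartheta_1\operatorname{col}(Z,-1)$, where

$$\vartheta_0=\frac{u-d_a-R_0d_b-v-R_0j}{Z+R_0},\qquad\vartheta_1=\frac{j-G_1v}{1+G_1Z}.$$

The boundary contributions are $2Z\vartheta_0h_+$ at $s=0$ and $2Z\vartheta_1h_-$ at $s=1$. Let superscripts $\pm$ denote positive and negative parts.

- If $h_+>0$ at $s=0$, then $r+j>M$, so $2(r^-+j^-)=N-(r+j)\le|h|$. By (22), $\vartheta_0\le c(r^-+j^-)\le c|h|$.
- If $h_->0$ at $s=1$, then likewise $2(r^-+j^+)\le|h|$, and $\vartheta_1\le c(r^-+j^+)\le c|h|$.

The cases with negative signs are symmetric. Each boundary contribution is therefore at most $c|h|^2$. Since $\sup_s|h|^2\le\|h\|^2+2\|h\|\|\partial_sh\|$, we obtain

$$\frac d{dt}\tfrac12\|h\|^2\le-\nu\|\partial_sh\|^2+c\big(\|h\|\|\partial_sh\|+\|h\|^2\big)\le\frac c\nu\|h\|^2.$$

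As $h$ vanishes initially, $h\equiv0$. Thus $N\le M(T)$, and $x^\nu$ and $\beta^\nu$ are bounded independently of $\nu$.

*Step 2: compactness.* For a $C^2$ entropy pair,

$$\partial_t\eta-\partial_sf=\nu\,\partial_s^2\eta-\nu\,\partial_sx^\top\nabla^2\eta\,\partial_sx+\nabla\eta^\top(Fe-d_2).\tag{23}$$

By Step 1 and Proposition 3, the first term on the right tends to zero in $H^{-1}$, and the others are bounded in $L^1$. The left side is bounded in $W^{-1,\infty}$. By Murat's lemma [9, Ch. XVII], these three facts imply precompactness in $H^{-1}_{\rm loc}$. DiPerna's theorem and a diagonal argument in $T$ give a sequence $\nu\to0$ along which $x^\nu\to x$ almost everywhere.

*Step 3: the limit.* Along a further subsequence, $\zeta^\nu\to\zeta$ locally uniformly, $u^\nu\to u$ in $L^2_{\rm loc}$, and $\beta^\nu$ generates a Young measure $\pi_t$. Since $W\beta^\nu=Bu^\nu-d_1$ converges strongly, $\pi_t$ has the required support. Equation (7) holds with $y_d=C\langle e_\partial\rangle$.

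The right side of (18) is a nonnegative term plus $O(\sqrt\nu)$, so (4) holds in the limit. The interior inequality for any convex entropy follows in the same way from (23). ∎

**Remark 5.** The gain restriction on the plain integrator cannot be removed. For the linear line with $g(q)=q$, $R_0=1$, $F=0$ and $G_1=0$, we have $\tilde y_d(t)=\tilde u(t-1)$. With $\hat E=0$ and $K=1$, the loop is $\dot{\tilde u}(t)=-k\tilde u(t-1)$, which is unstable for $k>\pi/2$.

### B. Nonlinear Timoshenko beam

Let $x\in\mathbb R^4$ collect the shear strain, curvature, momentum and angular momentum of a beam. Then $P=\begin{bmatrix}0&I_2\\I_2&0\end{bmatrix}$, and the only nonzero entries of $F$ are $F_{41}=-F_{14}=1$. Clamp the end $s=1$, so that $e_3(1)=e_4(1)=0$, and impose

$$e_1(0)-R_1e_3(0)=u_1,\qquad e_2(0)-R_2e_4(0)=u_2,\qquad R_1,R_2>0.$$

Assumption 2 holds. For the force and moment at the clamp, $y_d=\operatorname{col}(e_1(1),e_2(1))$, equation (5) gives $\Gamma=\begin{bmatrix}1&0\\-1&1\end{bmatrix}$.

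Propositions 2 and 3 therefore apply under an unknown distributed load, for every Hamiltonian satisfying Assumption 1, separable or not. We do not claim global existence without viscosity for this system.

## VI. CONCLUSION

Integral action without coordinate transformation extends to nonlinear distributed pH systems with shocks. Under Assumptions 1 and 2, a rank condition is necessary for regulation to all references, and sufficient for exponential regulation of all admissible solutions. For transmission lines that also satisfy Assumption 3, such solutions exist for all time and all bounded data.

Convergence of the state is in $L^2$, and convergence of the output is in the integral sense of (12). Uniqueness is neither used nor proved. Large-data existence for general systems is not addressed, and Assumption 1 excludes gas dynamics with vacuum and open channels with dry or supercritical regions.
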